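# Exact Minimax Risk for Generating Synthetic Hypergraphs with Mixed-Type Hyperlink Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraphs with hyperlink attributes can be synthesized by fitting a decoder on a joint latent space and decoding fresh latent samples. For the ReLaSH model of Ma, Wu, Xu and Zhu, existing theory bounds one term of the Kullback–Leibler (KL) generation error, by a quantity that diverges. We determine the minimax value of the whole error, including its leading constant. With $m$ observed hyperlinks, $q$ decoder parameters and an $s$-Hölder latent density in dimension $K$, it equals $(1+o(1))\,q/(2m)$ whenever $m=o(q^{1+s/K})$. For unrestricted latent distributions it equals $(1+o(1))\{q/(2m)+\log(1+N/m)\}$, where $N$ counts the distinguishable latent positions, except in an intermediate window of $N$. The results allow weak factors, heterogeneous degrees, and continuous, count and categorical attributes. We also show that the decoder bound stated for ReLaSH fails for every estimator at the sparse end of its assumptions, in an example where our generator has bounded error.

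## 1 Introduction

A medical record lists a set of diagnoses together with the patient's age, length of stay and other characteristics. A collection of such records is a hypergraph with hyperlink attributes, and releasing synthetic records amounts to estimating the joint law of a hyperlink and its attributes. This paper asks exactly how well that law can be estimated.

Ma et al. (2026) proposed ReLaSH for this task. It embeds $m$ hyperlinks on $n$ nodes, each with $p$ attributes, in a joint latent space, learns the law of the embeddings, and decodes new samples. Their Theorem 2 splits the KL error into a decoder term $\Delta$ and two latent terms. Their main rate, Theorem 3, states that

$$\Delta=O_p\Big(\frac{(n\vee p)\log(m\vee n)}{\min\{m,n,p\}}\Big).\tag{1}$$

The right side is never smaller than $\log(m\vee n)$. One of the two latent terms is not bounded, and no lower bound is given.

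The hyperlink model is due to Wu et al. (2024), and Wu et al. (2025) used it for generation without attributes. Jiang et al. (2026) apply the same strategy to pairwise networks, and Hong et al. (2026) give generation bounds for an intensity-based decoder. Parameter estimation in related models is studied by Li et al. (2026), Cui & Xu (2026) and Huang & Gu (2026). Closest in aim are Chakraborty & Dunson (2026). They bound the $L^1$ risk for the observation density of a Gaussian factor model with strong factors, and their bounds match in polynomial order in several regimes. To our knowledge, none of these works identifies the constant in the generation risk. The value $q/(2m)$ is classical for regular models of fixed dimension (Hartigan, 1998). Here $q$ may exceed $m$, the latent law is unknown, and plugging in estimated embeddings causes incidental-parameter bias (Neyman & Scott, 1948).

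Our contributions are as follows.

1. Methodologically, we construct a list of $e^{o(q)}$ decoders, one of which has expected error at most $(1+o(1))q/(2m)$. This is smaller than (1) by a factor of order $m\log(m\vee n)/\min\{m,n,p\}$. The list is short enough that averaging over it costs nothing to first order.

2. Theoretically, we prove matching upper and lower bounds for the complete generation error (Theorem 4). We need no eigengaps or strong factors. Node degrees, and the information that a record carries about its embedding, may diverge arbitrarily slowly.

3. We show that (1) cannot be repaired by changing the estimator. Under the assumptions of Ma et al. with $m=n=p$, every single decoder can be forced to have $\Delta\ge n^{1-\epsilon}$ (Proposition 1). This is why we use a list.

Section 2 describes the model and the generator. Section 3 states the results, and Section 4 discusses their limits. Appendix A states the auxiliary lemmas, and Appendix B contains all proofs.

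## 2 Generating from a List of Decoders

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|x|_A^2=x^\top Ax$, and $\preceq$ for the semidefinite order. The latent dimension $K\ge1$ and the constants $R\ge2$ and $\kappa\in(0,1/4]$ are fixed. Positive constants $c,C$ depend only on these, and on the Hölder class where one appears. Limits are taken along a sequence of problems, and $o(\cdot)$ is uniform over the parameters allowed by the assumptions. Whenever a construction has several solutions, we fix a measurable choice.

### 2.2 Setup and the general generator

A *record* $W=(W_1,\dots,W_{n+p})$ consists of the $n$ membership indicators of a hyperlink and its $p$ attributes. We call the coordinates *items*. Each record has a latent embedding $U\sim G$ in $\mathcal U=[-R,R]^K$, split into blocks of dimensions $k_1+k_2+k_3=K$. Attributes depend on the first two blocks $u^{(12)}$, and nodes on the last two blocks $u^{(23)}$. Given $U=u$, the items are independent, each of one of the following known types.

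| Item | Conditional law | Parameters $q_i$ |
|---|---|---|
| Node | Bernoulli with logit $\log\rho_i+a_i+z_i^\top u^{(23)}$ | $k_2+k_3+1$ |
| Continuous | $\mathcal N(\gamma_i+b_i^\top u^{(12)},1)$ | $k_1+k_2+1$ |
| Continuous, unknown variance | $\mathcal N(\gamma_i+b_i^\top u^{(12)},\sigma_i^2)$ | $k_1+k_2+2$ |
| Count | Poisson with log-mean $\gamma_i+b_i^\top u^{(12)}$ | $k_1+k_2+1$ |
| Categorical, $2\le h\le R$ levels | $h-1$ logits, each affine in $u^{(12)}$ | $(h-1)(k_1+k_2+1)$ |

All intercepts and loading entries lie in $[-R,R]$, and $\sigma_i^2\in[1/R,R]$. The node scales $\rho_i\in(0,1]$ are known, and we set $\rho_i=1$ for attributes. The first two rows, with a common scale $\rho=e^{\bar\alpha_{m,n}}$, give the likelihood in which Ma et al. compute $\Delta$. Put

$$q=\sum_iq_i\asymp n+p,\qquad d=\sum_{i\le n}\rho_i,\qquad N=p^{k_1/2}(p+d)^{k_2/2}d^{k_3/2}.$$

Thus the expected hyperlink order is comparable to $d$, and $N=\prod_{l\le K}I_l^{1/2}$, where $I_l$ equals $p$, $p+d$ or $d$ according to the block of coordinate $l$.

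With respect to a suitable base measure, item $i$ has density

$$\exp\{\eta^\top t_i(w)-\rho_iA_i(\eta)\},\qquad \eta=M_i(u)\beta_i=M_i(0)\beta_i+L_iu.$$

The known matrix $M_i(u)$ is block diagonal, with blocks $(1,u^{(23)\top})$, $(1,u^{(12)\top})$ or $1$. The parameter $\beta_i$ ranges over a convex body $\mathcal B_i\subset\mathbb R^{q_i}$. For nodes, $A_i(\eta)=\rho_i^{-1}\log(1+\rho_ie^\eta)$. For unknown variances, $t_i(w)=(w,-w^2/2)$ and $\beta_i=(\gamma_i,b_i,1)/\sigma_i^2$. Every type has the following property, uniformly in $\rho_i$.

**(P)** There is a compact convex set containing $M_i(u)\beta$ for all $u\in[-R-1,R+1]^K$ and $\beta\in\mathcal B_i$. On this set $cI\preceq\nabla^2A_i\preceq CI$, and on its complex $c$-neighbourhood $A_i$ is holomorphic and bounded by $C$.

In particular, $t_i(W_i)$ has conditional mean $\rho_i\nabla A_i$, covariance $\rho_i\nabla^2A_i$, and fourth cumulants $O(\rho_i)$.

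A *decoder* is $\theta=(\beta_i)_i\in\prod_i\mathcal B_i$. Let $f_{\theta,u}$ be the density of $W$ given $U=u$, and let $P_{\theta,G}$ be the law of $W$. We observe $m$ independent records from $P=P_{\theta,G}$, with entries $W_{ji}$ and unobserved embeddings $U_j$. A *generator* is any data-dependent law $\hat Q$ on records, and its error is $d_{\rm KL}(P\|\hat Q)$. The decoder term of Ma et al. is

$$\Delta(\theta')=\mathbb E_{U\sim G}\,d_{\rm KL}(f_{\theta,U}\|f_{\theta',U}).$$

Our generator splits the sample into parts of sizes $m_1\sim m$ and $m_2=m_3=o(m)$.

**Listing decoders.** The first part produces candidate decoders (Section 2.3).

**Reconstructing the latent space.** The second part is used to pair the candidates with latent laws (Section 2.4). This gives finitely many record laws $Q_a$, $a\in\mathcal A$.

**Generating new records.** Let $\pi_j$ be the posterior on $\mathcal A$, under the uniform prior, after $j$ records of the third part. We draw $a$ from the average of $\pi_0,\dots,\pi_{m_3}$, sample an embedding from its latent law, and decode. This is the progressive mixture rule of Barron, Catoni and Yang; see Yang (2000).

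### 2.3 Candidate decoders from anchors and sketches

An *encoder* on a set $S$ of items is a map $\hat U(W_S)\in\mathcal U$. Lemma 3 supplies a fixed finite family $\mathcal E_S$ of encoders. A *sketch* is a measure $\tilde\nu$ on $\mathcal U^2$ with at most $C\log^Km$ atoms, whose weights lie in $[0,1]$ and whose weights and coordinates are multiples of $m^{-2}$. In this subsection $m$ denotes the number of records used.

The list has one member for each choice of:

- two disjoint *anchor sets* $S_1,S_2$, each of size at most $8\Lambda^{-1/2}(n+p)$, with $\Lambda$ as in Assumption 3 below;
- an encoder in $\mathcal E_{S_e}$ and a sketch for each $e\in\{1,2\}$.

For item $i$, take the first anchor set that does not contain $i$. Let $\tilde\nu$ be its sketch, and let $\hat U_j$ be its encoder applied to record $j$. Define

$$\hat F_i=\frac1{m\rho_i}\sum_{j=1}^mM_i(\hat U_j)^\top t_i(W_{ji}),\qquad \tilde F_i(\beta)=\int M_i(\hat u)^\top\nabla A_i(M_i(u)\beta)\,d\tilde\nu(u,\hat u).$$

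Let $\hat\beta_i\in\mathcal B_i$ satisfy

$$\{\tilde F_i(\hat\beta_i)-\hat F_i\}^\top(\beta-\hat\beta_i)\ge0\qquad\text{for all }\beta\in\mathcal B_i.\tag{2}$$

A solution exists by Brouwer's theorem, applied to the projection of $\beta-\tilde F_i(\beta)+\hat F_i$ onto $\mathcal B_i$.

Using some items as instruments for the others goes back to Madansky (1964). The additional idea here concerns the bias. Measurement error enters all $n+p$ estimating equations through the empirical law of the pairs $(U_j,\hat U_j)$. That law is unobserved, but a sketch of polylogarithmic length reproduces its effect, so we can try all sketches.

### 2.4 Likelihood-based reconstruction of the latent space

If a finite catalogue $\mathcal G_0$ of latent laws approximates $G$, we pair every candidate decoder with every member of $\mathcal G_0$. If nothing is known about $G$, we fit one latent law for each candidate. To do so, we majorize its densities $f_{\theta',u}$ by functions in a finite-dimensional convex set, and average over that set with likelihood weights. Lemma 6 gives the details.

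## 3 Theoretical Results

We begin with two standard inequalities, which reduce the generation error to a decoder term, a latent term and the size of the list.

**Lemma 1.** *For all $\theta'$ and $G'$,*

$$d_{\rm KL}(P_{\theta,G}\|P_{\theta',G'})\le\Delta(\theta')+d_{\rm KL}(G\|G').$$

*For fixed laws $(Q_a)_{a\in\mathcal A}$, the progressive mixture $\hat Q$ satisfies*

$$\mathbb E\,d_{\rm KL}(P\|\hat Q)\le\min_ad_{\rm KL}(P\|Q_a)+\frac{\log|\mathcal A|}{m_3+1}.$$

Write $J_S=\sum_{i\in S}\rho_iL_i^\top L_i$, and write $J$ for the sum over all items. Up to constants, $J$ is the Fisher information of one record about its embedding.

**Assumption 1** (Embedding space). *The law $G$ is supported on $\mathcal U$, and $\mathrm{Cov}_G(U)\succeq\kappa I$.*

**Assumption 2** (Degrees and sample size). *We have $m\min_i\rho_i\to\infty$ and $\log^{K+1}m=o(q)$.*

**Assumption 3** (Joint information). *For a given sequence $\Lambda\to\infty$, we have $J\succeq\Lambda I$.*

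The conditions of Ma et al. imply $m\rho\wedge d\gtrsim\log(m\vee n)$ and $J\succeq c(d\wedge p)I$. They therefore imply Assumptions 1–3, except for $\log^{K+1}m=o(q)$, which excludes only stretched-exponential sample sizes. Assumption 3 is much weaker than a strong-factor condition. It also lets hyperlinks and attributes supply information for each other.

**Theorem 1.** *Under Assumptions 1–3, the list $(\hat\theta_a)$ of Section 2.3 has at most*

$$\exp\{Cq\Lambda^{-1/2}\log\Lambda+C\log^{K+1}(mq)\}=e^{o(q)}$$

*members, and*

$$\mathbb E\min_a\Delta(\hat\theta_a)\le(1+o(1))\frac q{2m}.$$

No term in $1/d$ or $1/p$ appears, however slowly the embeddings become recoverable. The next theorem adds the latent terms. Let $\ell=\log(e+m/N)$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) For any catalogue $\mathcal G_0$ with $\log|\mathcal G_0|=o(q)$, there is a generator with*

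$$\mathbb E\,d_{\rm KL}(P\|\hat Q)\le(1+o(1))\frac q{2m}+\min_{G'\in\mathcal G_0}d_{\rm KL}(G\|G').$$

*(b) If $N\ell^K=o(q)$ or $N/m\to\infty$, there is a generator that satisfies, for every $G$,*

$$\mathbb E\,d_{\rm KL}(P\|\hat Q)\le(1+o(1))\Big\{\frac q{2m}+\log\Big(1+\frac Nm\Big)\Big\}.$$

The constant $1/2$ cannot be lowered near any decoder, even if the latent law is known.

**Theorem 3.** *Let $(\theta^0,G)$ satisfy Assumptions 1–3, and fix $r>0$. Every generator, even one that depends on $\theta^0$ and $G$, satisfies*

$$\sup_{\theta:\ \max_i|\beta_i-\beta_i^0|\le r}\mathbb E\,d_{\rm KL}(P_{\theta,G}\|\hat Q)\ge(1-o(1))\frac q{2m}.$$

For a class $\mathcal G$ of latent laws, define

$$\mathfrak R(\mathcal G)=\inf_{\hat Q}\ \sup_{\theta,\,G}\ \mathbb E\,d_{\rm KL}(P_{\theta,G}\|\hat Q),$$

where $G\in\mathcal G$ satisfies Assumption 1 and $\theta$ satisfies Assumption 3. Let $\mathcal G_{\rm all}$ contain all laws on $\mathcal U$. For $s>0$, let $\mathcal G_s$ contain those whose density on $\mathcal U$ has $s$-Hölder norm at most a fixed constant $H_0\ge1$. Every decoder has $J\preceq C\,\mathrm{diag}(I_l)$, so the upper limit on $\Lambda$ below restricts only a constant.

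**Theorem 4** (Exact minimax risk). *Suppose that Assumption 2 holds, $\Lambda\to\infty$, and $\Lambda\le\min_lI_l/(8K)$.*

*(a) If $m=o(q^{1+s/K})$, then*

$$\mathfrak R(\mathcal G_s)=(1+o(1))\frac q{2m}.$$

*(b) If $N\ell^K=o(q)$ or $N/m\to\infty$, then*

$$\mathfrak R(\mathcal G_{\rm all})=(1+o(1))\Big\{\frac q{2m}+\log\Big(1+\frac Nm\Big)\Big\}.$$

Consider the regime $m\asymp n\asymp p$ emphasized by Ma et al., with a Lipschitz latent density as in their Theorem 6. There (1) gives $O_p(\log n)$ for one term of the error. The optimal total error is

$$\frac{n(k_2+k_3+1)+p(k_1+k_2+1)}{2m}+o(1).$$

Without smoothness the answer is the same if $N\ll m$, and is $(1+o(1))\log(N/m)$ if $N\gg m$.

Finally, we return to (1). Ma et al. fix the scale of the shared block through $\mathbb E[U^{(23)}U^{(23)\top}]=Z^\top Z/n$, where $Z$ has rows $z_i^\top$. This scale must be learned from sparse hyperlinks, yet an error in it is charged to all $p$ attributes.

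**Proposition 1.** *Let $m=n=p$ and $(k_1,k_2,k_3)=(0,1,0)$, with unit-variance Gaussian attributes. For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for $\rho=c_\epsilon\log n/n$ and all large $n$. For every estimator $\hat\theta$, there are bounded parameters for which*

$$\mathbb P\{\Delta(\hat\theta)\ge n^{1-\epsilon}\}\ge1/3,$$

*even after the best choice of sign. These parameters satisfy conditions (C1)–(C4) and Assumptions 1–2 of Ma et al., the empirical moment conditions holding with probability tending to one.*

Their Assumption 1 permits any fixed constant in $\rho\gtrsim\log n/n$, so (1) does not hold as stated. The last display in their proof of Theorem 3 multiplies the squared node errors by $\rho$, but not the squared attribute errors. Their Theorem 5 bounds both by $O_p(\log n/\rho)$, so the argument gives (1) only up to a factor $1/\rho$. In the example of Proposition 1, Theorem 2(b) gives a total generation error of at most $2+o(1)$.

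## 4 Conclusion

To first order, generating attributed hyperlinks costs $1/(2m)$ nats per decoder parameter. This holds as soon as the embeddings are recoverable at all and the latent law is not too complex. The error is measured on the released record. Proposition 1 shows that including the normalized embedding in the divergence, as Ma et al. do, can give a much larger value.

The generator is not computationally efficient, and we do not claim that joint maximum likelihood followed by diffusion attains these bounds. Additive noise of unspecified shape is not covered. The exact risk also remains open when $J$ has a bounded eigenvalue, and for unrestricted latent laws in the window $q/\ell^K\lesssim N\lesssim m$.

## Appendix

## A Additional Theoretical Results

The first three lemmas provide the anchors, encoders and sketches of Section 2.3.

**Lemma 2** (Anchors). *Let $J\succeq\Lambda I$, and let $\epsilon\in(0,1/2]$ satisfy $\epsilon\Lambda\ge C$. There are disjoint sets $S_1,S_2$ with $|S_e|\le8\epsilon(n+p)$ and $J_{S_e}\succeq\epsilon J/2$ for $e=1,2$.*

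**Lemma 3** (Encoders). *For each $S$ there is a family $\mathcal E_S$ of at most $\exp(C|S|+C\log^{K+1}q)$ encoders with the following property. For every decoder with $J_S$ invertible, some member satisfies*

$$\mathbb E\big[|\hat U-u|^2_{J_S}\,\big|\,U=u\big]\le C\qquad\text{for all }u\in\mathcal U.$$

**Lemma 4** (Sketches). *For every probability measure $\nu$ on $\mathcal U^2$, some sketch $\tilde\nu$ satisfies*

$$\Big|\int M_i(\hat u)^\top\nabla A_i(M_i(u)\beta)\,d(\nu-\tilde\nu)\Big|\le\frac Cm\qquad\text{for all }i\text{ and }\beta\in\mathcal B_i.$$

The next two lemmas handle unrestricted latent laws. Lemma 5 extends the classical bound for Laplace's rule. Its proof differentiates the shrinking argument that Blum & Kalai (1999) used for universal portfolios; see Compton et al. (2026) for related results on mixtures. Polynomial approximation of mixtures, used in Lemmas 4 and 6, follows Ghosal & van der Vaart (2001).

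**Lemma 5** (Averaging over a convex set). *Let $\mathcal C$ be a compact convex set of positive functions, of affine dimension $D$. Let $V_1,\dots,V_{m+1}$ be i.i.d., and define, using Lebesgue measure on $\mathcal C$,*

$$\hat g=\frac{\int_{\mathcal C}g\,\prod_{j\le m}g(V_j)\,dg}{\int_{\mathcal C}\prod_{j\le m}g(V_j)\,dg}.$$

*Then $\mathbb E\log\{g^*(V_{m+1})/\hat g(V_{m+1})\}\le\log\{1+D/(m+1)\}$ for every $g^*\in\mathcal C$.*

**Lemma 6** (Latent reconstruction). *Suppose that $\min_lI_l\ge1$. For every decoder $\theta'$ there is a latent law $\hat G$, computed from $m_2$ records, such that*

$$\mathbb E\,d_{\rm KL}(P\|P_{\theta',\hat G})\le\Delta(\theta')+\log(1+CN\ell^K/m_2)+2e^{-\ell}.$$

The last lemma underlies both lower bounds. A superscript $S$ denotes the marginal law of the items in $S$.

**Lemma 7** (Cost of the non-anchor items). *Suppose that $m\min_i\rho_i\to\infty$ and $\lambda_{\min}(J_S(\theta^0))\to\infty$. Fix a small $\varepsilon>0$. There is a prior on decoders, with $\beta_i=\beta_i^0$ for $i\in S$ and $|\beta_i-\beta_i^0|\le\varepsilon$ otherwise, under which eventually*

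$$\mathbb E\,d_{\rm KL}(P\|\hat Q)\ge\mathbb E\,d_{\rm KL}(P^S\|\hat Q^S)+\frac1{2m}\sum_{i\notin S}(q_i-C\varepsilon)$$

*for all generators and all $G$ satisfying Assumption 1.*

## B Proofs of Main Results

We use two facts repeatedly. First, put

$$H_i(\beta)=\mathbb E\big[M_i(U)^\top\nabla^2A_i(M_i(U)\beta)M_i(U)\big].$$

By (P) and Assumption 1, $H_i$ is $C$-Lipschitz and $cI\preceq H_i\preceq CI$ on $\mathcal B_i$.

Second, partition $\mathcal U$ into a bounded number of sufficiently small cubes. Suppose a function is holomorphic and bounded by $B$ on a fixed complex neighbourhood of $\mathcal U$. By Cauchy's estimates, it is within $CB2^{-r}$ of its piecewise Taylor polynomial of degree $r$. In coordinates rescaled to each cube, the coefficients are at most $B$.

*Proof of Lemma 1.* The right side of the first inequality is the divergence between the joint laws of $(W,U)$, and marginalization decreases it. For the second, convexity and the chain rule give

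$$(m_3+1)\,\mathbb E\,d_{\rm KL}(P\|\hat Q)\le d_{\rm KL}\Big(P^{\otimes(m_3+1)}\,\Big\|\,\frac1{|\mathcal A|}\sum_aQ_a^{\otimes(m_3+1)}\Big).$$

Now keep only one term of the sum. ∎

*Proof of Lemma 2.* Independently place each item in $S_1$ with probability $\epsilon$, in $S_2$ with probability $\epsilon$, and otherwise in neither. The matrices $X_i=\rho_iJ^{-1/2}L_i^\top L_iJ^{-1/2}\succeq0$ sum to $I$ and have trace at most $C/\Lambda$. Hence

$$\mathbb E\Big|\sum_{i\in S_e}X_i-\epsilon I\Big|^2\le\epsilon\sum_i(\operatorname{tr}X_i)^2\le C\epsilon/\Lambda.$$

By Markov's inequality, this norm exceeds $\epsilon/2$ with probability at most $1/8$. Also $|S_e|>8\epsilon(n+p)$ with probability at most $1/8$. With positive probability none of these four events occurs. ∎

*Proof of Lemma 3.* Put $w_i^*=J_S^{-1/2}L_i^\top$, so that $\sum_{i\in S}\rho_iw_i^*w_i^{*\top}=I$. The array $w^*$ lies in the ball of radius $\sqrt K$ for the norm $(\sum_{i\in S}\rho_i|w_i|^2)^{1/2}$. For a small constant $c_0$, fix a $c_0$-net of this ball with at most $e^{C|S|}$ points. Let $w$ be the net point nearest to $w^*$, and define

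$$T=\sum_{i\in S}w_it_i(W_i),\qquad\mu(u)=\mathbb E[T\mid U=u]=\sum_{i\in S}\rho_iw_i\nabla A_i(M_i(u)\beta_i).$$

Then $\mathbb E[|T-\mu(u)|^2\mid U=u]\le C$.

Let $x=J_S^{1/2}(u-u')$. For averaged Hessians $cI\preceq\Sigma_i\preceq CI$, the Cauchy–Schwarz inequality gives

$$x^\top\{\mu(u)-\mu(u')\}=\sum_{i\in S}\rho_i\,x^\top w_i\Sigma_iw_i^{*\top}x\ge(c-Cc_0)|x|^2.$$

Thus $|\mu(u)-\mu(u')|\ge c|u-u'|_{J_S}$ if $c_0$ is small.

The map $\mu$ is holomorphic and bounded by $C\sqrt q$ near $\mathcal U$. Round the coefficients of its piecewise Taylor polynomial of degree $C\log q$ to multiples of $q^{-C}$. This gives $\tilde\mu$ with $\sup_{\mathcal U}|\tilde\mu-\mu|\le1$, from a fixed family of size $\exp(C\log^{K+1}q)$.

Let $\hat U$ minimize $|T-\tilde\mu(\cdot)|$ over $\mathcal U$ to within $1$. Then $|\mu(\hat U)-\mu(u)|\le2|T-\mu(u)|+3$, which proves the bound. Take $\mathcal E_S$ to consist of the encoders arising from all pairs $(w,\tilde\mu)$. ∎

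*Proof of Lemma 4.* Each coordinate of each integrand is within $C/m$ of a function that is affine in $\hat u$ and piecewise polynomial of degree $C\log m$ in $u$. These functions form a space of dimension at most $C\log^Km$. By Carathéodory's theorem, some probability measure with at most $C\log^Km$ atoms agrees with $\nu$ on this space. Round its weights and coordinates towards zero. The original integrands are bounded and Lipschitz, so rounding changes their integrals by at most $Cm^{-2}\log^Km\le C/m$. ∎

*Proof of Theorem 1.* There are at most $\exp(Cq\Lambda^{-1/2}\log\Lambda)$ pairs of anchor sets and at most $\exp(C\log^{K+1}m)$ sketches. With Lemma 3, this gives the size of the list.

We now exhibit a good member. Choose anchors by Lemma 2 with $\epsilon=\Lambda^{-1/2}$, and encoders by Lemma 3. These choices are nonrandom, and

$$\mathbb E|\hat U-U|^2\le C\Lambda^{-1/2}=o(1).\tag{3}$$

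For each anchor set, take the sketch that Lemma 4 assigns to the empirical law of the pairs $(U_j,\hat U_j)$.

Fix an item $i$, and drop the index from $M_i$, $A_i$ and $\rho_i$. Put $H=H_i(\beta_i)$ and

$$F(\beta)=\frac1m\sum_jM(\hat U_j)^\top\nabla A(M(U_j)\beta),\qquad\xi=\hat F_i-F(\beta_i).$$

Then $\sup_\beta|\tilde F_i(\beta)-F(\beta)|\le C/m$.

The encoder does not use item $i$. Hence, given all pairs $(U_j,\hat U_j)$, the variables $W_{ji}$ are independent with their model distributions. So $\xi$ is a sum of independent centred terms. By (P) and (3),

$$\mathbb E\,\xi\xi^\top=\frac{\mathbb E[M(\hat U)^\top\nabla^2A(M(U)\beta_i)M(\hat U)]}{m\rho}=\frac{H+o(1)}{m\rho},\qquad\mathbb E|\xi|^4\le\frac C{(m\rho)^2}+\frac C{(m\rho)^3}.\tag{4}$$

Fix a small $\varepsilon>0$, and let $\Omega$ be the event $\sup_\beta|\nabla F(\beta)-H_i(\beta)|\le\varepsilon$. The Jacobian $\nabla F(\beta)$ is an average of i.i.d. bounded matrices that are Lipschitz in $\beta$. By (3), its mean is $H_i(\beta)+o(1)$. Hoeffding's inequality on a finite net therefore gives $\mathbb P(\Omega^c)\le C_\varepsilon e^{-c_\varepsilon m}$ eventually.

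Let $\delta=\hat\beta_i-\beta_i$ and $\xi'=\xi+F(\hat\beta_i)-\tilde F_i(\hat\beta_i)$, so that $|\xi'-\xi|\le C/m$. Taking $\beta=\beta_i$ in (2) shows that, on $\Omega$,

$$\delta^\top\xi'\ge\delta^\top\{F(\hat\beta_i)-F(\beta_i)\}\ge\int_0^1\delta^\top H_i(\beta_i+t\delta)\delta\,dt-\varepsilon|\delta|^2.$$

The right side is at least $c|\delta|^2$, so $|\delta|\le C|\xi'|$. It is also at least $|\delta|_H^2-C|\delta|^3-\varepsilon|\delta|^2$. Since $2\delta^\top\xi'\le|\delta|_H^2+|\xi'|_{H^{-1}}^2$, we obtain

$$|\delta|_H^2\le|\xi'|_{H^{-1}}^2+C\varepsilon|\xi'|^2+C|\xi'|^3.$$

By Taylor expansion, item $i$ contributes at most $\frac\rho2(|\delta|_H^2+C|\delta|^3)$ to $\Delta$. It always contributes at most $C$. By (4), its expected contribution is at most

$$\frac1{2m}\big\{q_i+C\varepsilon+C(m\rho)^{-1/2}+o(1)\big\}+C_\varepsilon e^{-c_\varepsilon m}.$$

This bound is uniform in $i$. Sum over the items and let $\varepsilon\to0$. ∎

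*Proof of Lemma 5.* For $t\in[0,1)$, the map $g\mapsto(1-t)g+tg^*$ sends $\mathcal C$ into itself. Therefore

$$\varphi(t):=(1-t)^D\int_{\mathcal C}\prod_{j\le m+1}\{(1-t)g(V_j)+tg^*(V_j)\}\,dg\le\varphi(0).$$

Let $\hat g_{-j}$ be the estimator computed from all observations except $V_j$. Then

$$0\ge\frac{\varphi'(0)}{\varphi(0)}=-(D+m+1)+\sum_{j\le m+1}\frac{g^*(V_j)}{\hat g_{-j}(V_j)}.$$

By exchangeability, each ratio has expectation at most $1+D/(m+1)$. Apply Jensen's inequality. ∎

*Proof of Lemma 6.* Write $f_u=f_{\theta',u}=f_0\exp\{u^\top T-\Psi(u)\}$. By (P), $0\preceq\nabla^2\Psi\preceq C\,\mathrm{diag}(I_l)$ on $[-R-1,R+1]^K$. Put $h_l=I_l^{-1/2}$. Cover $\mathcal U$ by at most $CN$ closed boxes with half-widths $h_l/2$ and centres in $\mathcal U$.

For a box with centre $v$, put $\tau=T-\nabla\Psi(v)$. Then

$$f_u=f_v\exp\{(u-v)^\top\tau-b_v(u)\},$$

where $0\le b_v(u)\le C$ whenever $|u_l-v_l|\le h_l$ for all $l$. Let $\Gamma_v$ be uniform on the $2^K$ points $v+(\pm h_1,\dots,\pm h_K)$, and let $g_v=\int f_u\,d\Gamma_v(u)$.

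For $u$ in the box, define $f_u^\circ$ by replacing $\exp\{(u-v)^\top\tau\}$ with its Taylor polynomial of degree $r-1$. The Taylor remainder of $e^x$ is at most $2^{-r}e^{2|x|}$ in absolute value. Hence, for $r=\lceil C\ell\rceil$,

$$|f_u-f_u^\circ|\le2^{-r}f_v\exp\Big(\sum_lh_l|\tau_l|\Big)\le C2^{-r}g_v\le e^{-\ell}g_v.$$

So $\bar f_{v,u}=f_u^\circ+e^{-\ell}g_v$ satisfies

$$f_u\le\bar f_{v,u}\le f_u+2e^{-\ell}g_v.\tag{5}$$

For fixed $v$, these functions lie in the span of $g_v$ and of $f_v$ times the monomials in $\tau$ of degree less than $r$. Their convex hull $\mathcal C$ over all boxes is thus compact, of dimension at most $CN\ell^K$.

Apply Lemma 5 with $m_2$ records. Write the result as a finite convex combination $\hat g=\sum_j\omega_j\bar f_{v_j,u_j}$, and put

$$\hat G=\sum_j\omega_j\frac{\delta_{u_j}+2e^{-\ell}\Gamma_{v_j}}{1+2e^{-\ell}}.$$

By (5), the density of $P_{\theta',\hat G}$ is at least $\hat g/(1+2e^{-\ell})$. Let $v(u)$ be the centre of the first box containing $u$. Then $g^*=\int\bar f_{v(u),u}\,dG(u)$ belongs to $\mathcal C$ and dominates the density of $P_{\theta',G}$. Therefore

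$$d_{\rm KL}(P\|P_{\theta',\hat G})\le d_{\rm KL}(P\|P_{\theta',G})+\int\log\frac{g^*}{\hat g}\,dP+2e^{-\ell}.$$

Take expectations and use Lemmas 1 and 5. ∎

*Proof of Theorem 2.* Take $m_2=m_3=\lceil\epsilon m\rceil$, where $\epsilon\to0$ slowly. The bound on the list size in Theorem 1 does not depend on $\epsilon$. We can therefore arrange that $\log|\mathcal A|=o(\epsilon q)$, where in (a) the set $\mathcal A$ includes the choice from $\mathcal G_0$. The progressive mixture then costs $o(q/m)$. Since $m_1\sim m$, part (a) follows from Lemma 1 and Theorem 1.

For (b), condition on the first part of the sample and apply Lemma 6 to the candidate minimizing $\Delta$. This gives

$$\mathbb E\,d_{\rm KL}(P\|\hat Q)\le(1+o(1))\frac q{2m}+\log\Big(1+\frac{CN\ell^K}{\epsilon m}\Big)+2e^{-\ell}.$$

If $N\ell^K=o(q)$, let $\epsilon$ also satisfy $N\ell^K=o(\epsilon q)$. Since $e^{-\ell}\le N/m$, the last two terms are $o(q/m)$. If $N/m\to\infty$, then $\ell\to1$, and we let $\log(1/\epsilon)=o(\log(N/m))$. The last two terms then sum to $(1+o(1))\log(N/m)$. ∎

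*Proof of Lemma 7.* The set $\mathcal B_i\cap\{|\beta-\beta_i^0|\le\varepsilon\}$ contains a ball of radius $c\varepsilon$. Give the $\beta_i$, $i\notin S$, independent smooth priors supported on such balls, with Fisher information $\mathcal I_0\preceq C\varepsilon^{-2}I$.

Order the items of a new record so that $S$ comes first. By the chain rule, it suffices to prove that, for each $i\notin S$,

$$\mathbb E\,d_{\rm KL}\big(P(W_i\mid W_{<i})\,\big\|\,\hat Q(W_i\mid W_{<i})\big)\ge\frac{q_i-C\varepsilon}{2m}.\tag{6}$$

Let $\pi$ be the conditional law of the new embedding $U$ given $W_{<i}$, and let $\bar u$ be its mean. By Lemma 3, $\mathbb E|U-\bar u|^2\le C/\lambda_{\min}(J_S)=o(1)$. So the event $\int|u-\bar u|^2d\pi\le\varepsilon^2$ has probability $1-o(1)$. We work on this event.

Condition on $W_{<i}$ and on all parameters except $\beta=\beta_i$. This fixes $\pi$ and leaves the prior of $\beta$ unchanged. Drop the index from $M_i,A_i,t_i,\rho_i$. The law to be estimated is the mixture $f_\beta$ of the item law over $u\sim\pi$. Under it, $t$ has mean

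$$\mu_\beta=\rho\int\nabla A(M(u)\beta)\,d\pi(u).$$

Reveal the training embeddings, which can only reduce the Bayes risk. The Bayes estimator is the posterior average $\bar f$ of $f_\beta$. Let $\bar\mu$ be the mean of $t$ under $\bar f$, and put

$$\eta_0=M(\bar u)\beta_i^0,\qquad\Sigma=\nabla^2A(\eta_0),\qquad\lambda=(\rho\Sigma)^{-1}(\mu_\beta-\bar\mu).$$

Then $|\lambda|\le C\varepsilon$. The law $\bar f$ mixes the item law over a natural parameter $\eta$ with $\bar{\mathbb E}|\eta-\eta_0|^2\le C\varepsilon^2$, where $\bar{\mathbb E}$ denotes this mixing average. The variable $X=\rho\{A(\eta+\lambda)-A(\eta)\}$ is bounded, and has variance at most $C\rho^2\varepsilon^2|\lambda|^2$. Hence

$$\log\int e^{\lambda^\top t}\bar f=\log\bar{\mathbb E}e^X\le\bar{\mathbb E}X+C\operatorname{Var}X\le\lambda^\top\bar\mu+\frac\rho2|\lambda|_\Sigma^2+C\varepsilon\rho|\lambda|^2.$$

The variational inequality $d_{\rm KL}(f_\beta\|\bar f)\ge\lambda^\top\mu_\beta-\log\int e^{\lambda^\top t}\bar f$ now gives

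$$d_{\rm KL}(f_\beta\|\bar f)\ge\frac{1-C\varepsilon}{2\rho}\,|\mu_\beta-\bar\mu|_{\Sigma^{-1}}^2.\tag{7}$$

The multivariate van Trees inequality (Gill & Levit, 1995) states that every estimator $\bar\mu$ satisfies

$$\mathbb E(\bar\mu-\mu_\beta)(\bar\mu-\mu_\beta)^\top\succeq\dot\mu\,(\bar{\mathcal I}+\mathcal I_0)^{-1}\dot\mu^\top,$$

where $\dot\mu$ and $\bar{\mathcal I}$ are the prior averages of $\nabla_\beta\mu_\beta$ and of the Fisher information of the data. Here that information is $m\rho H_i(\beta)$. With $H=H_i(\beta_i^0)$, and because $m\rho\to\infty$, we eventually have

$$\dot\mu=\rho\{\Sigma M(\bar u)+O(\varepsilon)\},\qquad\bar{\mathcal I}+\mathcal I_0=m\rho\{H+O(\varepsilon)\}.$$

By (7), the conditional Bayes risk is at least $\{\psi(\bar u)-C\varepsilon\}/(2m)$, where

$$\psi(u)=\operatorname{tr}\big\{H^{-1}M(u)^\top\nabla^2A(M(u)\beta_i^0)M(u)\big\}.$$

The function $\psi$ is bounded and Lipschitz, and $\mathbb E\psi(U)=q_i$. Thus $\mathbb E\psi(\bar u)=q_i+o(1)$. The risk is nonnegative off the event considered, so averaging proves (6). ∎

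*Proof of Theorem 3.* Apply Lemma 2 to $\theta^0$ with $\epsilon=\Lambda^{-1/2}$, and take $S=S_1$. Then $\lambda_{\min}(J_S)\to\infty$ and $\sum_{i\in S}q_i=o(q)$. Apply Lemma 7 with $\varepsilon\le r$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* The upper bound in (b) is Theorem 2(b). For (a), choose $h$ with $q^{-s/K}\ll h\ll1\wedge(q/m)$. The class $\mathcal G_s$ has an $h$-net of densities in the supremum norm, with logarithmic size at most $Ch^{-K/s}=o(q)$ (Kolmogorov & Tikhomirov, 1959). Replace each net density $g$ by $(g+h)/\{1+h(2R)^K\}$. Every density in $\mathcal G_s$ is at most $1+Ch$ times one of these, so its divergence from the catalogue is at most $Ch=o(q/m)$. Apply Theorem 2(a).

For the lower bounds, assign each item to one latent coordinate on which it may load. Do this separately for nodes and attributes, always choosing a coordinate with the smallest current sum of weights $\rho_i$. Coordinate $l$ receives weight at least $I_l/K-2$, which eventually exceeds $I_l/(2K)$. Let $\theta^0$ give each item a unit loading on its coordinate, unit variance where applicable, and zero for all other parameters. Then $J(\theta^0)\succeq\mathrm{diag}(I_l)/(2K)$. For a small constant $r$, the condition $\max_i|\beta_i-\beta_i^0|\le r$ implies

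$$J(\theta)\succeq\tfrac12J(\theta^0)-Cr^2\,\mathrm{diag}(I_l)\succeq\mathrm{diag}(I_l)/(8K)\succeq\Lambda I.$$

Theorem 3, with $G$ uniform on $\mathcal U$, gives the lower bound $(1-o(1))q/(2m)$. This proves (a), and proves (b) when $N\ell^K=o(q)$.

Now suppose that $N/m\to\infty$. Fix a small $\varepsilon\le r$. Take $S=S_1$ from Lemma 2, applied to $\theta^0$ with $\epsilon=\varepsilon$, so that $\det J_S^{1/2}\ge c_\varepsilon N$. Let $\hat U$ be the encoder of Lemma 3, and draw $\theta$ from the prior of Lemma 7.

Independently, let $G$ be uniform on $m'=2^K\lceil m/\varepsilon\rceil$ independent random atoms. Each atom is uniform on the ball of radius $1/2$ about a point of $\{-1,1\}^K$, and these centres are used equally often. Then $\mathrm{Cov}_G(U)\succeq I/4$ for every realization.

Condition on $\theta$, on the training data, on which atom each training record used, and on the used atoms. The unused atoms keep their uniform distributions and carry mass at least $1-\varepsilon$. Let

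$$\mathcal S=\{w_S:\ |\hat U(w_S)-x|_{J_S}\le1/\varepsilon\text{ for some unused atom }x\}.$$

Lemma 3 and Markov's inequality give $P^S(\mathcal S)\ge1-C\varepsilon$. A fixed $w_S$ belongs to $\mathcal S$ with probability at most $Cm'\varepsilon^{-K}/\det J_S^{1/2}$. So $\mathbb E\,\hat Q^S(\mathcal S)\le C_\varepsilon m/N$. Data processing and Jensen's inequality give

$$\mathbb E\,d_{\rm KL}(P^S\|\hat Q^S)\ge(1-C\varepsilon)\,\mathbb E\log\frac1{\hat Q^S(\mathcal S)}-\log2\ge(1-C\varepsilon)\log\frac Nm-C_\varepsilon.$$

Lemma 7 holds for each realization of $G$, and adds at least $(1-C\varepsilon)q/(2m)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Proposition 1.* We use moment-matching priors, as in Wu & Yang (2016). For $x_1,\dots,x_n\in[2,3]$, put

$$\zeta_i=\frac12\log\frac{x_i}{1-\rho x_i},\qquad\varsigma=\Big(\frac1n\sum_i\zeta_i^2\Big)^{1/4}\asymp1.$$

Let $U=\pm\varsigma$ with equal probabilities. Give node $i$ the parameters $a_i=\zeta_i$ and $z_i=\zeta_i/\varsigma$. Give every attribute intercept $0$ and loading $1/\varsigma$.

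Then $\mathbb EU=0$ and $\mathbb EU^2=\varsigma^2=Z^\top Z/n$. The empirical second moment of the embeddings is exact, and their empirical mean is $O_p(n^{-1/2})$. So the conditions of Ma et al. hold. If $\hat b\in\mathbb R^n$ collects the estimated attribute loadings, then for either sign

$$\Delta(\hat\theta)\ge\frac{\varsigma^2}2\,n\Big(\frac{|\hat b|}{\sqrt n}-\frac1\varsigma\Big)^2.\tag{8}$$

Let $r=\lfloor\epsilon\log n/10\rfloor$. Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-r}\binom rj$ at $2+j/r$, for even and odd $j\in\{0,\dots,r\}$ respectively. Their moments agree below order $r$. Moreover,

$$\frac{d^r}{dx^r}\log^2x=2(-1)^r(r-1)!\,x^{-r}\Big(\sum_{j=1}^{r-1}\frac1j-\log x\Big).$$

By the mean value theorem for finite differences, the two means of $\log^2x$ differ by at least $2^{2-r}(r-1)!/(3r)^r$ for large $r$. This is at least $20^{-r}\ge n^{-0.3\epsilon}$.

Draw the $x_i$ independently from $\Pi_0$ or from $\Pi_1$. We have $\zeta_i^2=\frac14\log^2x_i+O(\rho)$, and $\varsigma^4$ fluctuates by $O_p(n^{-1/2})$. Thus, with probability tending to one, $1/\varsigma$ lies in one of two intervals, according to the prior. These intervals are at distance at least $cn^{-0.3\epsilon}$.

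It remains to show that the priors cannot be told apart. Reveal the signs of the $U_j$. Given the signs, the laws of the attributes and of the negative records do not depend on $x$. In each of the $m_+\le n$ positive records, node $i$ appears with probability $\rho x_i$.

Expand the probability of each incidence pattern of node $i$ in powers of $x_i$. Summed over patterns, the absolute coefficients are those of $(1+2\rho x_i)^{m_+}$. So the two mixture laws of one node differ in $L^1$ by at most

$$\sum_{j\ge r}\frac{(6n\rho)^j}{j!}\le n^{-2},$$

provided that $c_\epsilon$ is small. The two laws of the whole sample therefore differ by at most $1/n$.

Suppose that $\Delta(\hat\theta)<n^{1-\epsilon}$ held with probability above $2/3$ for every $x$. By (8), $|\hat b|/\sqrt n$ would then estimate $1/\varsigma$ to within $Cn^{-\epsilon/2}=o(n^{-0.3\epsilon})$ with that probability. It would distinguish the priors with both error probabilities at most $1/3+o(1)$, which is a contradiction. ∎
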